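# Efficient Functional Singular Component Analysis: Exact Asymptotic Bounds for Sparse Longitudinal Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, including constants, how accurately a simple singular value of a cross-covariance operator, its singular functions and the associated functional correlation can be estimated from sparse, noisy measurements at independent random times. The covariance is assumed Hölder smooth of an order exceeding one, and moments of all orders are assumed to exist. A weighted least squares fit yields root-$n$ consistent, asymptotically linear estimators of the singular value and the correlation, and estimators of $\beta$-smooth singular functions with uniform rate $(\log n/n)^{\beta/(2\beta+1)}$. For Gaussian data the first two estimators are semiparametrically efficient. For Gaussian data and a known Hölder ball, the singular function estimators attain the exact minimax constant for the uniform error on every subinterval at once. Unweighted fitting can miss the variance bounds by an arbitrarily large factor.

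*Key words and phrases:* cross-covariance, exact minimax constant, functional correlation, longitudinal data, optimal recovery, semiparametric efficiency

## 1. Introduction

Longitudinal studies often follow two random trajectories $X$ and $Y$ per subject, each through a few noisy measurements. Yang, Müller and Stadtmüller (2011) proposed to describe their dependence by the singular values $\sigma_k$ and singular functions $\phi_k,\psi_k$ of the cross-covariance operator, and by the correlation of the singular components. Their main theorem bounds the error of $\hat\sigma_k$ and the uniform errors of $\hat\phi_k,\hat\psi_k$ by $O_p\{1/(\sqrt n h_1h_2)\}$, where $h_1,h_2$ are bandwidths. Under their bandwidth conditions this is $n^{-1/4}$ at best.

Much more is known for principal components. Hall, Müller and Wang (2006) obtained root-$n$ rates for eigenvalues and univariate nonparametric rates for eigenfunctions, and Li and Hsing (2010) gave uniform rates. Zhou, Wei and Yao (2025) treated diverging indices. Minimax rates have recently been established by Yan and Yao (2026), by Chang and Hu (2026) for manifold-valued data, and by Holzmann and Wilk (2026) for common grids. Cai, Li and Hu (2026) derived limit distributions and confidence bands for unweighted spline estimators. These results indicate which rates to expect for singular components. To our knowledge, neither the smallest attainable variance nor the exact minimax constant for the uniform error has been identified for sparse designs. Efficiency results such as those of Koltchinskii, Löffler and Nickl (2020) concern complete observations.

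We find both quantities for singular component analysis and construct estimators that attain them. We assume independent random measurement times, a covariance of Hölder order above one, a spectral gap and moments of all orders. For Gaussian data, the singular value and the functional correlation are estimated with the variance given by the information bound. If the singular functions lie in a known Hölder ball, their estimates stay within $\{1+o_p(1)\}r_n(s)$ of the truth at all times $s$, for an explicit function $r_n$. No estimator can reduce this envelope by a constant factor on any interval. Without Gaussianity the rates of convergence remain valid.

Several ingredients are borrowed. The fitting criterion is the generalized least squares criterion of Browne (1974). Two-stage weighting of raw covariances was proposed for sparse functional data by Xiao *et al.* (2018). Exact uniform constants in regression, and their link with optimal recovery, are due to Korostelev (1993) and Donoho (1994), and the spatially varying formulation is due to Gaïffas (2007). The new elements are the local information for a singular function when the remaining covariance is unknown, the proof that one fit attains all the bounds, and a lower bound for a likelihood that does not factor over time intervals.

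Section 2 introduces the information bounds, Section 3 the estimators and Section 4 the results. Section 5 gives a comparison with unweighted fitting, and Section 6 discusses limitations. Assumptions and proofs are in the Appendix.

## 2. Singular Value Decomposition and Information

### 2.1 Model and targets

Let $\mathcal S$ be the disjoint union of two copies $\mathcal T_X,\mathcal T_Y$ of $[0,1]$. Let $Z$ be the process equal to $X$ on $\mathcal T_X$ and to $Y$ on $\mathcal T_Y$, with mean $\mu$ and covariance $C$. Functions on one copy are extended by zero, and kernels are identified with integral operators. We write $\|\cdot\|$ for $L^2$ and operator norms and $\|\cdot\|_F$ for the Frobenius norm.

Fix $k$ and write $(\sigma,\phi,\psi)$ for the $k$th singular triple, so that $C_{XY}\psi=\sigma\phi$ and $C_{YX}\phi=\sigma\psi$. Let $A$ be the kernel $C$ with its blocks $C_{XX},C_{YY}$ set to zero. Then $e=\phi+\psi$ satisfies $Ae=\sigma e$. The functional correlation is
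$$\rho=\sigma/(\gamma_X\gamma_Y)^{1/2},\qquad \gamma_X=\langle\phi,C\phi\rangle,\quad \gamma_Y=\langle\psi,C\psi\rangle .$$

A subject has design $D=(t_1,\dots,t_N)$, consisting of $L$ times with density $f_X$ on $\mathcal T_X$ and $R$ times with density $f_Y$ on $\mathcal T_Y$. The measurements are $W_j=Z(t_j)+\varepsilon_j$, with error variance $\tau^2(t_j)$ equal to $\tau_X^2$ or $\tau_Y^2$. We observe $n$ independent copies of $(D,W)$ and write $W^c=W-E(W\mid D)$.

Let $\mathbb H$ be the Hilbert space of pairs $\eta=(H,d)$ with $H\in L^2(\mathcal S^2)$ symmetric and $d\in L^2(\mathcal S)$. Let $\eta_D$ be the matrix with off-diagonal entries $H(t_j,t_l)$ and diagonal entries $d(t_j)$. For $\theta=(C,\,t\mapsto C(t,t)+\tau^2(t))$ we have $\operatorname{var}(W\mid D)=\theta_D=:\Sigma_D$. Put $u\odot w=((u\otimes w+w\otimes u)/2,\,0)$, so that $\langle u\odot w,\eta\rangle=\langle u,Hw\rangle$.

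### 2.2 Information for the singular value and the correlation

For symmetric matrices let $\langle B,B'\rangle_\Sigma=\frac12\operatorname{tr}(\Sigma^{-1}B\Sigma^{-1}B')$, with norm $\|\cdot\|_\Sigma$. The Gaussian information, and the variance bound for a functional with gradient $G\in\mathbb H$, are
$$I(\eta,\eta')=E\langle\eta_D,\eta'_D\rangle_{\Sigma_D},\qquad V(G)=\sup_{\eta\ne0}\frac{\langle G,\eta\rangle^2}{I(\eta,\eta)}=\langle G,I^{-1}G\rangle. \tag{1}$$
The operator $I$ has a bounded inverse by (9) below. The corresponding influence function is
$$S_G(D,W)=\big\langle (I^{-1}G)_D,\;W^cW^{c\top}-\Sigma_D\big\rangle_{\Sigma_D}.$$
It has mean zero, and its variance is $V(G)$ for Gaussian data.

Let $\mathcal R$ equal $(\sigma-A)^{-1}$ on the orthogonal complement of $e$, with $\mathcal Re=0$. Put $z=C_{XX}\phi/\gamma_X+C_{YY}\psi/\gamma_Y$, and let $z_X,z_Y$ be the restrictions of $\mathcal Rz$ to the two copies. The gradients of $\sigma$ and $\rho$ are
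$$G_\sigma=\phi\odot\psi,\qquad G_\rho=\rho\Big\{\frac{\phi\odot\psi}{\sigma}-\frac{\phi\odot\phi}{2\gamma_X}-\frac{\psi\odot\psi}{2\gamma_Y}-z_X\odot\psi-z_Y\odot\phi\Big\}. \tag{2}$$

### 2.3 Local information for the singular functions

For $s\in\mathcal T_X$ let $\lambda(s)=E(L)f_X(s)$. Let $D'$ be the remaining design of a subject who is measured at $s$. That is, draw $(L,R)$ from its distribution size-biased by $L$, then draw $L-1$ times from $f_X$ and $R$ times from $f_Y$. For $b\in\mathbb R$ and $a\in L^2(\mathcal S)$, with $a_{D'}$ the vector of values of $a$ on $D'$, define
$$J_s(b,a)=\lambda(s)\,E\left\|\begin{pmatrix}b&a_{D'}^\top\\ a_{D'}&0\end{pmatrix}\right\|^2_{\Sigma_{(s,D')}},\qquad v(s)=\frac1{\sigma^2}\sup_{(b,a)\neq 0}\frac{\langle a,\psi\rangle^2}{J_s(b,a)}. \tag{3}$$
For $s\in\mathcal T_Y$, interchange $X$ with $Y$ and $\phi$ with $\psi$. The function $v$ plays the part that the ratio of noise variance to design density plays in nonparametric regression.

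For $\beta>1$ let $\ell$ be the largest integer less than $\beta$, and let $[g]_\beta=\sup_{x\ne y}|g^{(\ell)}(x)-g^{(\ell)}(y)|/|x-y|^{\beta-\ell}$. Let $g_*$ minimize the $L^2(\mathbb R)$ norm subject to $[g]_\beta\le1$ and $g(0)\ge1$. The minimizer exists, has $g_*(0)=1$, and is supported in a bounded interval $[-c_*,c_*]$ (Leonov, 1997; see also Dümbgen and Spokoiny, 2001). For singular functions with $[\phi]_\beta,[\psi]_\beta\le Q$, define
$$x_n=\frac{2\log n}{2\beta+1},\qquad h_n(s)=\Big\{\frac{v(s)\,x_n}{Q^2\|g_*\|^2\,n}\Big\}^{1/(2\beta+1)},\qquad r_n(s)=Q\,h_n(s)^\beta. \tag{4}$$

## 3. Estimation Methods

### 3.1 Estimating the covariance

Let $\alpha\in(1,2]$, $\alpha<\beta$, be a Hölder order of $C$. Set aside $n_0=\lfloor n/\log n\rfloor$ pilot subjects, and divide each copy of $[0,1]$ into $\lceil n^{1/3}\rceil$ equal bins. Average the pilot values $W_j$ and $W_j^2$ within bins, and the products $W_jW_l$, $j\ne l$, within pairs of bins. This gives an estimate $\tilde\mu$ and, after subtracting products of $\tilde\mu$, an estimate $\tilde\theta$.

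For the other $n_1=n-n_0$ subjects put $\tilde W_i=W_i-\tilde\mu_{D_i}$ and $\tilde\Sigma_i=\tilde\theta_{D_i}$. Let $p=\lceil n^\nu\rceil$ with $1/(2\alpha)<\nu<1/2$. Let $\mathbb H_p\subset\mathbb H$ consist of the pairs with $H$ piecewise bilinear and $d$ piecewise linear on a grid of mesh $1/p$, without continuity constraints. Define
$$\hat\theta=(\hat C,\hat d)=\operatorname*{arg\,min}_{\eta\in\mathbb H_p}\sum_i\|\tilde W_i\tilde W_i^\top-\eta_{D_i}\|^2_{\tilde\Sigma_i}. \tag{5}$$
Put $\hat I(\eta,\eta')=n_1^{-1}\sum_i\langle\eta_{D_i},\eta'_{D_i}\rangle_{\tilde\Sigma_i}$, and define $\hat V$ as in (1), with $\hat I$ and $\mathbb H_p$ in place of $I$ and $\mathbb H$. With probability tending to one, all estimators in this section are well defined. Otherwise they are set to zero.

### 3.2 Estimating singular values and the functional correlation

Let $q=\lceil n^{1/(2\beta+1)}\rceil$, and let $\pi$ be the orthogonal projection onto piecewise polynomials of degree $\ell$ on a grid of mesh $1/q$. Let $(\hat\sigma,\bar\phi,\bar\psi)$ be the $k$th singular triple of $\pi\hat C_{XY}\pi$, and put
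$$\hat\rho=\hat\sigma\big/\{\langle\bar\phi,\hat C\bar\phi\rangle\langle\bar\psi,\hat C\bar\psi\rangle\}^{1/2}. \tag{6}$$

### 3.3 Estimating singular functions

Let $K=g_*/\int g_*$, $b_*=1-\|g_*\|^2/\int g_*$, $K_{s,h}=h^{-1}K\{(\cdot-s)/h\}$ and $h_+=(\log n)/q$. For $s\in[c_*h_+,1-c_*h_+]\subset\mathcal T_X$, let $\hat h(s)$ be the smallest minimizer over $h\in[1/q,h_+]$ of
$$\hat U(s,h)=Qb_*h^\beta+\hat\sigma^{-1}\{x_n\hat V(K_{s,h}\odot\bar\psi)/n\}^{1/2}, \tag{7}$$
and put
$$\hat\phi(s)=\hat\sigma^{-1}\langle K_{s,\hat h(s)},\hat C\bar\psi\rangle. \tag{8}$$
For the remaining $s\in\mathcal T_X$ put $\hat\phi(s)=\bar\phi(s)$. Define $\hat\psi$ symmetrically, and let $\hat e=\hat\phi+\hat\psi$. In the results, the common sign of $(\bar\phi,\bar\psi)$ is chosen so that $\langle\bar\phi+\bar\psi,e\rangle\ge0$.

## 4. Asymptotic Properties

Fix a design distribution satisfying (A1) in the Appendix. Let $\mathcal P$ be the class of laws satisfying (A2)–(A4), and let $\mathcal G\subset\mathcal P$ be the subclass in which $(X,Y)$ and the errors are Gaussian. All order symbols are uniform over $\mathcal P$, and $c$ denotes positive constants that may change between occurrences.

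The first result shows that one fit serves all linear functionals at once. Write $\Delta(G)=\langle G,\hat\theta-\theta\rangle$, and let $\mathcal F$ be generated by the pilot sample and all designs.

**Theorem 1.** *Under (A1), (A2) and (A4), there are $\epsilon_n\to0$ and events $\Omega_n\in\mathcal F$ with probability tending to one on which, for every $G\in\mathbb H$:*

(a) *$\hat V(G)\le(1+\epsilon_n)V(G)$ and $E\{\Delta(G)^2\mid\mathcal F\}\le c\|G\|^2/n$.*

(b) *For $1\le x\le5\log n$,*
$$P\big[|\Delta(G)|>(2x/n)^{1/2}\{\kappa\hat V(G)^{1/2}+\epsilon_n\|G\|\}\,\big|\,\mathcal F\big]\le3e^{-x},$$
*where $\kappa\ge1$ is a constant that may be taken equal to $1$ for Gaussian laws.*

*Moreover, $\Delta(G)=n^{-1}\sum_{i=1}^nS_G(D_i,W_i)+o_p(n^{-1/2})$ for nonrandom $G$, with a remainder bound that is uniform over compact subsets of $\mathbb H$.*

The main result concerns the singular value and the singular functions.

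**Theorem 2.** *Under (A1)–(A4),*
$$\hat\sigma-\sigma=\frac1n\sum_{i=1}^nS_{G_\sigma}(D_i,W_i)+o_p(n^{-1/2}),\qquad \sup_{s\in\mathcal S}|\hat e(s)-e(s)|=O_p\Big\{\Big(\frac{\log n}n\Big)^{\beta/(2\beta+1)}\Big\}.$$
*Uniformly over $\mathcal G$, $\{n/V(G_\sigma)\}^{1/2}(\hat\sigma-\sigma)\to N(0,1)$ in distribution, and for every $\epsilon>0$,*
$$\sup_{P\in\mathcal G}P\Big\{\sup_{s\in\mathcal S}\frac{|\hat e(s)-e(s)|}{r_n(s)}>1+\epsilon\Big\}\to0 .$$

**Theorem 3.** *Under (A1)–(A4),*
$$\hat\rho-\rho=\frac1n\sum_{i=1}^nS_{G_\rho}(D_i,W_i)+o_p(n^{-1/2}).$$
*Uniformly over $\mathcal G$, $\{n/V(G_\rho)\}^{1/2}(\hat\rho-\rho)\to N(0,1)$ in distribution.*

If $C$ is Hölder of an order $\beta>1$, then so is $e=Ae/\sigma$. Since $\hat\sigma$ and $\hat\rho$ do not involve $Q$, the smoothness of the singular functions is no additional restriction for these two estimators. For twice continuously differentiable covariances, the setting of Yang *et al.* (2011), the rates are $n^{-1/2}$ and $(\log n/n)^{2/5}$.

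The constants cannot be lowered, even locally and even if the design distribution, the mean and the error variances are known. Write $|\cdot|_\alpha$ for the Hölder norm of order $\alpha$.

**Theorem 4.** *Assume (A1). Let $P_0\in\mathcal G$ satisfy the inequalities in (A2) and (A3) strictly, and suppose its covariance has $|C_0|_\beta<\infty$. For any $\epsilon_0>0$, let $\mathcal N$ consist of the laws in $\mathcal G$ with the mean and error variances of $P_0$ and with $|C-C_0|_\alpha<\epsilon_0$. With infima over all estimators $T$:*

(a) *For $\chi\in\{\sigma,\rho\}$ and $x>0$,*
$$\liminf_{n\to\infty}\inf_T\sup_{P\in\mathcal N}P\{n^{1/2}|T-\chi|>xV(G_\chi)^{1/2}\}\ge P\{|N(0,1)|>x\}.$$

(b) *For every interval $\mathcal J\subset\mathcal S$ of positive length and every $\epsilon\in(0,1)$,*
$$\lim_{n\to\infty}\inf_T\sup_{P\in\mathcal N}P\Big\{\min_\pm\sup_{s\in\mathcal J}\frac{|T(s)\pm e(s)|}{r_n(s)}\ge1-\epsilon\Big\}=1 .$$

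Thus $V(G_\sigma)$, $V(G_\rho)$ and $r_n$ are the exact asymptotic bounds.

## 5. Comparison with Unweighted Fitting

Replace $\tilde\Sigma_i$ in (5) by the identity matrix. For $g$ supported on $\mathcal T_X$, the proof of Theorem 1 then gives the estimate of $\langle g,C\psi\rangle$ the influence function
$$S_g^0=\frac1{E(LR)}\sum_{t_j\in\mathcal T_X}\sum_{t_l\in\mathcal T_Y}\frac{g(t_j)\psi(t_l)}{f_X(t_j)f_Y(t_l)}\{W_j^cW_l^c-C(t_j,t_l)\}.$$
This is the analogue of the leading term for unweighted covariance smoothers (Hall *et al.*, 2006; Cai *et al.*, 2026). The choice $g=\phi$ corresponds to the singular value, and $g=K_{s,h}$ to the singular function. Random intercepts are enough to make this method arbitrarily inefficient.

**Proposition.** *Let $L=R=2$ with uniform times and standard normal errors. Let $X=\zeta\phi+\gamma\zeta'$ and $Y=\zeta\psi+\gamma\zeta''$, where $\phi$ and $\psi$ equal $\sqrt2\cos(2\pi t)$ on their respective copies and $\zeta,\zeta',\zeta''$ are independent standard normal. For $k=1$ and every $\gamma$,*
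$$V(G_\sigma)\le22,\qquad \sup_sv(s)\le22,\qquad \operatorname{var}(S_g^0)\ge\gamma^4\|g\|^2/4 .$$

## 6. Concluding Remarks

The auto-covariances do not enter the definition of the singular triple, but they determine how well it can be estimated. The joint fit (5) uses them to full effect.

The results have limits. Optimality of the constants is proved only for Gaussian laws, and the exact uniform constant requires $\beta$ and $Q$ to be known. We use moments of all orders, whereas Yang *et al.* (2011) assume four. The index $k$ and the design distribution are fixed, and designs in which $X$ and $Y$ share measurement times are not covered. We have not studied finite-sample performance.

## Appendix

The constants $M$, $Q$, $M_r$ and $1<\alpha\le2$, $\beta>\alpha$ are fixed.

(A1) $L,R\ge1$ have finite moments of all orders, $P(L\ge2)>0$ and $P(R\ge2)>0$. Given $(L,R)$ the times are independent, and $f_X,f_Y$ are continuous and positive on $[0,1]$. Design, process and errors are independent. The errors are independent, centered, and identically distributed within each of the two types.

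(A2) The Lipschitz norm of $\mu$ is at most $M$, $|C|_\alpha\le M$, and $1/M\le\tau_X^2,\tau_Y^2\le M$.

(A3) $\sigma_k-\sigma_{k+1}\ge1/M$ and, if $k>1$, $\sigma_{k-1}-\sigma_k\ge1/M$. Also $[\phi]_\beta\le Q$ and $[\psi]_\beta\le Q$.

(A4) $\sup_tE|Z(t)|^r\le M_r$ and $E|\varepsilon_j|^r\le M_r$ for every integer $r\ge1$. The $M_r$ are large enough that every Gaussian law satisfying (A2) qualifies.

The eigenvalues of $\Sigma_D$ lie in $[1/M,cN]$. Conditioning on $(L,R)$ therefore gives, for every real $r$,
$$c^{-1}N^{-2}\|B\|_F^2\le\|B\|_{\Sigma_D}^2\le c\|B\|_F^2,\qquad E(N^r\|\eta_D\|_F^2)\asymp\|\eta\|^2. \tag{9}$$
Hence $I(\eta,\eta)\asymp\|\eta\|^2$, and in the same way $J_s(b,a)\asymp b^2+\|a\|^2$. Changing $\theta$ to $\theta'$ changes $\Sigma_D^{-1}$ by at most $cN\|\theta-\theta'\|_\infty$ in norm. So the forms $I$ and $J_s$ are continuous in operator norm as functions of $\theta$ and $s$. By (A2), $\theta$ ranges over a relatively compact set in the uniform norm. It follows that $v$ is uniformly continuous in $(s,\theta)$ and bounded away from $0$ and $\infty$. The definition of $D'$ gives the Campbell formula
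$$E\sum_jF(t_j,D\setminus t_j)=\int\lambda(t)\,EF(t,D')\,dt. \tag{10}$$

The first lemma is the optimal recovery bound of Donoho (1994).

**Lemma 1.** *We have $\int g_*\ge\|g_*\|^2$. If $[u]_\beta\le1$ on $[-c_*,c_*]$, then $|\int Ku-u(0)|\le b_*$.*

*Proof.* For $|t|<1$ put $u_t=1+t\{u-u(0)\}$. Extend $u_t$ to $\mathbb R$ by its Taylor polynomials of degree $\ell$ at $\pm c_*$, which preserves the seminorm. Multiply it by $\varphi(\cdot/r)$, where $\varphi$ is smooth, compactly supported and equal to one near zero. By Leibniz' rule the product has seminorm at most $|t|+O(r^{\ell-\beta})$, so for large $r$ it satisfies the constraints defining $g_*$. As $g_*$ has least norm in a convex set, $\int g_*u_t\ge\|g_*\|^2$. Take $t=0$, and then let $t\to\pm1$. ∎

**Lemma 2.** *Let $g$ be supported in an interval $\mathcal B\subset\mathcal T_X$ containing $s$. As $|\mathcal B|\to0$, uniformly in $g$ and $s$,*
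$$V(g\odot\psi)\le\{1+o(1)\}\sigma^2v(s)\|g\|^2 .$$

*Proof.* Let $\eta=(H,d)$ and $\eta^0=(H1_{\mathcal B^c\times\mathcal B^c},d1_{\mathcal B^c})$. For $t\in\mathcal B$ put $u_t=(d(t),H(t,\cdot)1_{\mathcal B^c})$. Let $N_{\mathcal B}$ count the design points in $\mathcal B$. If $N_{\mathcal B}=0$, then $\eta_D=\eta_D^0$. If $N_{\mathcal B}=1$ and the point is $t$, then $\eta_D=\eta_D^0+B$, where $B$ is the matrix in (3) formed from $u_t$.

By (9) and (10), $E(N_{\mathcal B}\|\eta_D^0\|_{\Sigma_D}^2)\le c|\mathcal B|\,\|\eta^0\|^2$. Apply $\|x+y\|^2\ge(1-\epsilon)\|x\|^2-\epsilon^{-1}\|y\|^2$ with $\epsilon=|\mathcal B|^{1/2}$ to obtain
$$I(\eta,\eta)\ge I(\eta^0,\eta^0)-c|\mathcal B|^{1/2}\|\eta^0\|^2+(1-|\mathcal B|^{1/2})\,E\{1(N_{\mathcal B}=1)\|B\|_{\Sigma_D}^2\}.$$
The first two terms have a nonnegative sum for small $|\mathcal B|$. By (10), the expectation equals $\int_{\mathcal B}J_t(u_t)\,dt$ with the indicator of $D'\cap\mathcal B=\emptyset$ inserted in (3). Since the second component of $u_t$ vanishes on $\mathcal B$, removing this indicator changes the integrand by at most $c|\mathcal B|\,\|u_t\|^2$. Continuity of $J_t$ now gives $I(\eta,\eta)\ge\{1-o(1)\}\int_{\mathcal B}J_s(u_t)\,dt$. On the other hand, by (3) and the Cauchy–Schwarz inequality,
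$$\langle g\odot\psi,\eta\rangle^2=\Big\{\int_{\mathcal B}g(t)\langle H(t,\cdot),\psi\rangle\,dt\Big\}^2\le\|g\|^2\sigma^2v(s)\int_{\mathcal B}J_s(u_t)\,dt.\qquad∎$$

**Lemma 3.** *Let $\Gamma$ be compact and self-adjoint with $\|\Gamma\|$ sufficiently small. Let $(\sigma',e')$ be the $k$th eigenpair of $A+\Gamma$, with $\|e'\|^2=2$ and $\langle e',e\rangle\ge0$. Then*
$$\|e'-e\|\le c\|\Gamma e\|,\qquad |\sigma'-\sigma-\tfrac12\langle e,\Gamma e\rangle|\le c\|\Gamma e\|^2,\qquad\|e'-e-\mathcal R\Gamma e\|\le c\|\Gamma\|\,\|\Gamma e\|.$$

*Proof.* Weyl's inequality gives $|\sigma'-\sigma|\le\|\Gamma\|$. By (A3), the compression of $\sigma'-A-\Gamma$ to $e^\perp$ is invertible, with inverse $\mathcal R+O(\|\Gamma\|)$. Hence $e'$ is proportional to $e+y$ with $y\perp e$, and projecting the eigenequation onto $e^\perp$ gives $y=\mathcal R\Gamma e+O(\|\Gamma\|\|\Gamma e\|)$. Projecting onto $e$ gives $2(\sigma'-\sigma)=\langle e,\Gamma e\rangle+\langle\Gamma e,y\rangle$. Normalization changes $e+y$ by $O(\|y\|^2)$. ∎

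**Proof of Theorem 1.** *Pilot estimates.* Consider a bin or pair of bins of volume $w$, so that $w\asymp n^{-1/3}$ or $w\asymp n^{-2/3}$. A subject's contribution to its count or sum has all moments $O(w)$, and the expected total count is of order $n_0w$. By Rosenthal's inequality and a union bound, all totals are within $O_p\{n^\delta(n_0w)^{1/2}\}$ of their means, for any $\delta>0$. The binning bias is $O(n^{-1/3})$. So with probability tending to one,
$$\|\tilde\mu-\mu\|_\infty\le n^{-3/10},\qquad\|\tilde\theta-\theta\|_\infty\le n^{-1/7},\qquad\max_iN_i\le n^\epsilon,\qquad n_1^{-1}\sum_iN_i^2\le c,$$
where $\epsilon=(1-2\nu)/8<1/16$. Writing $\Sigma_i=\Sigma_{D_i}$, we then have $\max_i\|\tilde\Sigma_i-\Sigma_i\|=o(1)$. Thus $\|\cdot\|_{\tilde\Sigma_i}=\{1+o(1)\}\|\cdot\|_{\Sigma_i}$.

*The empirical information.* The space $\mathbb H_p$ has dimension $O(p^2)$, and $\|\eta\|_\infty\le cp\|\eta\|$ on it. On $\{N\le n^\epsilon\}$, the quadratic forms $\|\eta_D\|^2_{\Sigma_D}$ and $N^2\|\eta_D\|_F^2$ are at most $cn^{4\epsilon}p^2\|\eta\|^2$. By (9), restriction to this event changes their means by $o(1)\|\eta\|^2$.

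We use the matrix Chernoff bound (Tropp, 2012). A sum of independent nonnegative definite $m\times m$ matrices of norm at most $b$, whose mean is the identity, has an eigenvalue outside $[1-t,1+t]$ with probability at most $2m\exp\{-t^2/(3b)\}$ for $0<t<1$. Since $4\epsilon+2\nu<1$, it shows that with probability tending to one, for all $\eta\in\mathbb H_p$,
$$\hat I(\eta,\eta)=\{1+o(1)\}I(\eta,\eta),\qquad n_1^{-1}\sum_iN_i^2\|\eta_{D_i}\|_F^2\le c\|\eta\|^2. \tag{11}$$
Let $\Omega_n$ be the event on which all these bounds hold. The first claim in (a) follows.

*Decomposition.* Let $\Pi$ be the orthogonal projection onto $\mathbb H_p$, so that $\|\theta-\Pi\theta\|_\infty\le cp^{-\alpha}$. Let $\hat\eta\in\mathbb H_p$ solve $\hat I(\hat\eta,\cdot)=\langle G,\cdot\rangle$ on $\mathbb H_p$. Then $\hat I(\hat\eta,\hat\eta)=\hat V(G)$ and $\|\hat\eta\|^2\asymp\hat V(G)\asymp\|\Pi G\|^2$. Put $m_i=(\mu-\tilde\mu)_{D_i}$. The normal equations for (5) give
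$$\Delta(G)=n_1^{-1}\sum_i\xi_i+b(G),\qquad\xi_i=\langle\hat\eta_{D_i},W_i^cW_i^{c\top}-\Sigma_i+m_iW_i^{c\top}+W_i^cm_i^\top\rangle_{\tilde\Sigma_i},$$
$$b(G)=n_1^{-1}\sum_i\langle\hat\eta_{D_i},(\theta-\Pi\theta)_{D_i}+m_im_i^\top\rangle_{\tilde\Sigma_i}+\langle G,\Pi\theta-\theta\rangle .$$
The Cauchy–Schwarz inequality gives $|b(G)|\le c\|G\|(p^{-\alpha}+n^{-3/5})=o(n^{-1/2})\|G\|$.

Given $\mathcal F$, the $\xi_i$ are independent and centered, and by (A4),
$$\{E(|\xi_i|^r\mid\mathcal F)\}^{1/r}\le c_rN_i\|\hat\eta_{D_i}\|_F\le c_rn^{2\epsilon}p\|G\|. \tag{12}$$
By (11) their average conditional variance is at most $c\hat V(G)$, which completes (a).

For Gaussian laws, $\langle B,W_i^cW_i^{c\top}\rangle_{\tilde\Sigma_i}$ has variance $\frac12\operatorname{tr}\{(\tilde\Sigma_i^{-1}B\tilde\Sigma_i^{-1}\Sigma_i)^2\}=\{1+o(1)\}\|B\|^2_{\tilde\Sigma_i}$. The terms involving $m_i$ have standard deviation $o(1)N_i\|\hat\eta_{D_i}\|_F$. So the average variance is then $\{1+o(1)\}\hat V(G)$.

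Truncate $\xi_i$ at $n^{3\epsilon}p\|G\|$. By (12) with large $r$, some term is altered with probability at most $n^{-5}$, and the means shift by $O(n^{-5})\|G\|$. Bernstein's inequality gives (b), because its linear term is $O(xn^{3\epsilon-1}p)\|G\|=o(n^{-1/2})\|G\|$.

*Linearity.* Put $\eta=I^{-1}G$. For $\zeta\in\mathbb H_p$, (11) gives
$$\hat I(\hat\eta-\Pi\eta,\zeta)=I(\eta-\Pi\eta,\zeta)+o(1)\|\eta\|\|\zeta\| .$$
If $G$ ranges over a compact set, then $\eta$ ranges over a relatively compact set, so $\|\eta-\Pi\eta\|\to0$ uniformly. Hence $\|\hat\eta-\Pi\eta\|\to0$. The differences $\xi_i-S_G(D_i,W_i)$ are conditionally independent and centered, with second moments at most
$$cN_i^2\{\|(\hat\eta-\Pi\eta)_{D_i}\|_F^2+\|(\Pi\eta-\eta)_{D_i}\|_F^2+o(1)\|\hat\eta_{D_i}\|_F^2\}.$$
Their average is $o_p(1)$, by (11) for the first and last terms and by (9) and Markov's inequality for the middle one. Finally, including the pilot subjects changes the average of $S_G$ by $o_p(n^{-1/2})$. ∎

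**Proof of Theorem 2.** *The singular value.* Put $\delta_n=(q/n)^{1/2}\asymp q^{-\beta}$ and $\Xi=\hat C-C$. Let $\hat A$ be formed from $\hat C$ as $A$ is from $C$. Let $u_1,u_2,\dots$ be the orthonormal piecewise Legendre basis of the range of $\pi$, which has $O(q)$ elements. Summing Theorem 1(a) over this basis gives, for nonrandom $w$ with $\|w\|=O(1)$,
$$\|\pi\Xi\pi\|=O_p(qn^{-1/2}),\qquad\|\pi\Xi w\|=O_p(\delta_n), \tag{13}$$
and the same bounds hold for $\hat A-A$. Polynomial approximation gives $\|(1-\pi)e\|_\infty=O(q^{-\beta})$ and $\|(1-\pi)A\|=O(q^{-\alpha})$.

Thus $\Gamma=\pi\hat A\pi-A$ satisfies $\|\Gamma\|=O_p(qn^{-1/2}+q^{-\alpha})$ and $\|\Gamma e\|=O_p(\delta_n)$. Since $\alpha,\beta>1$, the quantities $\delta_n^2$, $q^{-\alpha-\beta}$ and $\|\Gamma\|\|\Gamma e\|$ are all $o_p(n^{-1/2})$. For nonrandom $w$ with $|w|_\alpha=O(1)$,
$$\begin{aligned}\langle w,\Gamma e\rangle&=\langle\pi w,(\hat A-A)\pi e\rangle-\langle\pi w,A(1-\pi)e\rangle-\sigma\langle(1-\pi)w,e\rangle\\&=\langle w,(\hat A-A)e\rangle+o_p(n^{-1/2}).\end{aligned} \tag{14}$$
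Here the two subtracted terms are $O(q^{-\alpha-\beta})$, and Theorem 1(a) removes the projections from the first term. Lemma 3 now gives, with $\bar e=\bar\phi+\bar\psi$,
$$\|\bar e-e\|=O_p(\delta_n),\qquad\hat\sigma-\sigma=\Delta(G_\sigma)+o_p(n^{-1/2}).$$
The gradients $G_\sigma$ form a relatively compact set, so Theorem 1 yields the expansion. Approximating $I^{-1}G_\sigma$ by finitely many bounded elements of $\mathbb H$ shows that $S_{G_\sigma}^2$ is uniformly integrable. As $V(G_\sigma)\ge c$, Lindeberg's theorem gives the uniform normal limit over $\mathcal G$.

*An expansion for the singular function.* By symmetry it suffices to treat $\phi$. Let $g$ be one of the kernels $K_{s,h}$ allowed in (7), or one of the functions $q^{1/2}u_j$ on $\mathcal T_X$. Then $\|g\|_1\le c$, $\|g\|\le cq^{1/2}$, and
$$\langle g,\hat C\bar\psi\rangle=\sigma\langle g,\phi\rangle+\Delta(g\odot\pi\psi)+\langle\pi\Xi g,\bar\psi-\pi\psi\rangle+\langle g,C(\bar\psi-\psi)\rangle .$$
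The last term is $O_p(\delta_n)$ uniformly in $g$.

Cover the range of $(s,h)$ by a fine grid of mesh $n^{-2}$, which has $O(n^4)$ points. Since $K$ is Lipschitz, moving to the nearest grid point changes $K_{s,h}$ by $O(n^{-3/2})$ in $L^2$. This is negligible, because Theorem 1(a) gives $\|\hat\theta-\theta\|=O_p(pn^{-1/2})=o_p(1)$. Apply Theorem 1(b) with $x=5\log n$ to all $u_j\odot g$ with $g$ on the grid or of the form $q^{1/2}u_l$. It gives $\sup_g\|\pi\Xi g\|=O_p\{q(\log n/n)^{1/2}\}=o_p(1)$. Therefore, uniformly in $g$,
$$\hat\sigma^{-1}\langle g,\hat C\bar\psi\rangle=\langle g,\phi\rangle+\hat\sigma^{-1}\Delta(g\odot\pi\psi)+O_p(\delta_n). \tag{15}$$
Note that $r_n(s)\asymp\delta_n(\log n)^{\beta/(2\beta+1)}$.

*Near the endpoints.* On $\mathcal T_X$ we have $\bar\phi=\hat\sigma^{-1}\pi\hat C\bar\psi$. So $\bar\phi(s)$ is a combination, with bounded coefficients, of $\ell+1$ of the quantities (15) with $g=q^{1/2}u_j$. Only $O(\log n)$ indices $j$ occur within distance $c_*h_+$ of the endpoints. Theorem 1(b) with $x=2\log\log n$ bounds the error there by $O_p\{\delta_n(\log\log n)^{1/2}\}$, which is of smaller order than $r_n$.

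*In the interior.* Take a coarse grid for $(s,h)$ of mesh $1/(q\log n)$, which has $O(q\log^3n)$ points. Moving to its nearest point changes $K_{s,h}$ by at most $c\|K_{s,h}\|/\log n$ in $L^2$. Apply Theorem 1(b) on the coarse grid with $x=\log q+4\log\log n$, so that $2x\sim x_n$. Apply it also with $x=5\log n$ to the differences between fine grid kernels and their nearest coarse grid kernels.

Now $\hat V^{1/2}$ is a seminorm bounded by $c\|\cdot\|$, and $\|\bar\psi-\pi\psi\|=o_p(1)$. Also $\hat V(K_{s,h}\odot\bar\psi)\asymp\|\Pi(K_{s,h}\odot\bar\psi)\|^2\asymp\|K_{s,h}\|^2$, because $ph\ge p/q\to\infty$. Hence, simultaneously for all $(s,h)$,
$$|\Delta(K_{s,h}\odot\pi\psi)|\le\{\kappa+o_p(1)\}\{x_n\hat V(K_{s,h}\odot\bar\psi)/n\}^{1/2}.$$
Lemma 1 gives $|\langle K_{s,h},\phi\rangle-\phi(s)|\le Qb_*h^\beta$. For large $n$, $h_n(s)\in[1/q,h_+]$. So (15) and the definition of $\hat h$ give
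$$|\hat\phi(s)-\phi(s)|\le\{\kappa+o_p(1)\}\,\hat U(s,h_n(s))+O_p(\delta_n).$$
By Theorem 1(a) and Lemma 2, the second term of (7) at $h=h_n(s)$ is at most $1+o_p(1)$ times
$$\|K\|\{v(s)x_n/(nh)\}^{1/2}=Qh^\beta\|K\|\|g_*\|=(1-b_*)Qh^\beta .$$
Thus $\hat U(s,h_n(s))\le\{1+o_p(1)\}r_n(s)$ uniformly in $s$. This proves the rate over $\mathcal P$ and, with $\kappa=1$, the exact bound over $\mathcal G$. ∎

**Proof of Theorem 3.** By (13), Theorem 1(a) and $\|\bar\phi-\phi\|=O_p(\delta_n)$,
$$\langle\bar\phi,\hat C\bar\phi\rangle=\gamma_X+\Delta(\phi\odot\phi)+2\langle C_{XX}\phi,\bar\phi-\phi\rangle+o_p(n^{-1/2}),$$
and likewise for $\bar\psi$. The variances $\gamma_X,\gamma_Y$ are bounded away from zero, since they are bounded and $\gamma_X\gamma_Y\ge\sigma^2$. Expanding the logarithm of (6), with remainder $O_p(\delta_n^2)$, gives
$$\log\frac{\hat\rho}\rho=\frac{\hat\sigma-\sigma}\sigma-\frac{\Delta(\phi\odot\phi)}{2\gamma_X}-\frac{\Delta(\psi\odot\psi)}{2\gamma_Y}-\langle z,\bar e-e\rangle+o_p(n^{-1/2}).$$
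The identity $\sigma\mathcal Rz=z-\frac12\langle z,e\rangle e+A\mathcal Rz$ shows that $|\mathcal Rz|_\alpha=O(1)$. By Lemma 3 and (14),
$$\langle z,\bar e-e\rangle=\Delta(z_X\odot\psi+z_Y\odot\phi)+o_p(n^{-1/2}).$$
Hence $\hat\rho-\rho=\Delta(G_\rho)+o_p(n^{-1/2})$, where $G_\rho$ ranges over a relatively compact set. Since $\mathcal Re=0$, we have $\langle G_\rho,(A,0)\rangle=\rho$, so $V(G_\rho)\ge c$. The conclusion follows as for $\hat\sigma$. ∎

**Proof of Theorem 4.** We may replace $P_0$ by any law in $\mathcal N$ that satisfies the strict inequalities. In particular, we may add a small multiple of $\exp\{-(s-t)^2\}$ to both $C_{XX}$ and $C_{YY}$, which leaves the singular triple unchanged. The resulting $C_0$ has $\iint C_0\,d\nu\,d\nu>0$ for every nonzero finite signed measure $\nu$. By the Hahn–Banach theorem,
$$\mathcal A=\{C_0w:w\in L^2(\mathcal S)\}\ \text{ is then uniformly dense in the continuous functions on }\mathcal S. \tag{16}$$

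(a) Let $H$ be a finite linear combination of kernels $a\otimes a$ with $a\in\mathcal A$, and let $\eta=(H,t\mapsto H(t,t))$. By (16), these $H$ are uniformly dense in the continuous symmetric kernels. The values on the diagonal can be changed at an arbitrarily small cost in $L^2(\mathcal S^2)$, so these $\eta$ are dense in $\mathbb H$.

For $a=C_0w$ we have $a\otimes a\le\langle w,C_0w\rangle C_0$ as operators. Thus $C_0+uH$ is a covariance for small $|u|$. The corresponding Gaussian laws lie in $\mathcal N$, because $e_u=A_ue_u/\sigma_u$ converges to $e_0$ in the norm $|\cdot|_\beta$ as $u\to0$. Given $D$, they form a smooth Gaussian family with information at most $cN^2$. The submodel is therefore differentiable in quadratic mean, with information $I(\eta,\eta)$ at $u=0$.

By Lemma 3, $\chi$ has derivative $\langle G_\chi,\eta\rangle$ at $u=0$. The local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11) bounds the limiting maximal probability that $n^{1/2}|T-\chi|>x'$ below by
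$$P\big[\,|N\{0,\langle G_\chi,\eta\rangle^2/I(\eta,\eta)\}|>x'\,\big].$$
Take the supremum over $\eta$, and use the continuity of $V(G_\chi)$ in $\theta$.

(b) By symmetry assume $\mathcal J\subset\mathcal T_X$, and fix $s$ in its interior.

*Step 1: covariances with a prescribed singular function.* Let $a=C_0w$ satisfy $\langle a,\psi\rangle=\sigma$. For $g\ne0$ on $\mathcal T_X$ with $|g|_\alpha$ small, put $f=\phi+g$ and
$$C^1=C_0+g\otimes a+a\otimes g+\langle w,a\rangle g\otimes g .$$
This is the covariance of $Z+g\langle w,Z\rangle$, and $C^1_{XY}\psi=\sigma f$. Hence
$$y(g)=\|f\|^{-2}C^1_{YX}f-\sigma\psi=\|f\|^{-2}\{\sigma\psi+(C_0)_{YX}g+\langle g,f\rangle a1_{\mathcal T_Y}\}-\sigma\psi$$
is orthogonal to $\psi$. Also $y(0)=0$ and $|y(g)-y(g')|_\alpha\le c\|g-g'\|_1$. Define the covariance
$$C^g=C^1+\|g\|_1\,\{f-y(g)/\|g\|_1\}\otimes\{f-y(g)/\|g\|_1\}. \tag{17}$$
Then $|C^g-C_0|_\alpha\le c|g|_\alpha$ and $C^g_{XY}=C^1_{XY}-f\otimes y(g)$. It follows that $C^g_{XY}\psi=\sigma f$ and $C^g_{YX}f=\sigma\|f\|^2\psi$. By the spectral gap, the $k$th singular functions of $C^g$ are exactly $f/\|f\|$ and $\psi$.

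*Step 2: flattening near $s$.* Let $f$ have the same derivatives of order below $\ell$ as $\phi$ at $s$, and let
$$f^{(\ell)}(t)=\phi^{(\ell)}\{s+\operatorname{sign}(t-s)(|t-s|-\delta)_+\}.$$
Then $[f]_\beta\le[\phi]_\beta$. Since $\alpha<\beta$, interpolation gives $|f-\phi|_\alpha\to0$ as $\delta\to0$. Apply Step 1 with $w=\phi$ and $g=f-\phi$, unless $f=\phi$ already. We may thus assume that $\phi$ is a polynomial of degree at most $\ell$ in a fixed neighborhood of $s$. Adding the exponential kernel afterwards, we may assume (16) as well.

*Step 3: the alternatives.* Let $Q'=(1-\epsilon/2)Q$. By (3), the infimum of $J_s(b,a)$ subject to $\langle a,\psi\rangle=\sigma$ is $1/v(s)$. By (16), the pairs $(2a(s),a)$ with $a\in\mathcal A$ are dense in $\mathbb R\times L^2(\mathcal S)$. So we can fix $a\in\mathcal A$ with $\langle a,\psi\rangle=\sigma$ such that $J=J_s(2a(s),a)$ satisfies
$$Jv(s)(Q'/Q)^2<1. \tag{18}$$

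Let $h=h_n(s)$, computed at $P_0$. Choose $m\asymp1/(h\log n)$ points $s_j$ within distance $1/\log n$ of $s$, spaced by a sufficiently large constant multiple of $h$. Put
$$g_j=Q'h^\beta g_*\{(\cdot-s_j)/h\},\qquad g_\omega=\sum_j\omega_jg_j,\quad\omega\in\{-1,1\}^m .$$
The spacing ensures disjoint supports and $[g_\omega]_\beta\le Q'$. Let $P_\omega$ be the Gaussian law with covariance $C^{g_\omega}$.

We have $|g_\omega|_\alpha=O(h^{\beta-\alpha})$ and $\|\phi+g_\omega\|=1+o(h^\beta)$. Since $\phi^{(\ell)}$ is constant near $s$ and $\|g_\omega^{(\ell)}\|_\infty\to0$, also $[\phi+g_\omega]_\beta\le\max\{Q',[\phi]_\beta+o(1)\}$. Hence $P_\omega\in\mathcal N$ for large $n$. Under $P_\omega$, uniformly in $\omega$ and $j$,
$$e(s_j)=\phi(s_j)+\{\omega_jQ'+o(1)\}h^\beta,\qquad r_n(s_j)=\{1+o(1)\}Qh^\beta,$$
where $\phi$ is the singular function under $P_0$. An estimate within $(1-\epsilon)r_n$ of $e$ on $\mathcal J$ therefore determines $\omega$. As $T$ and $-T$ are both estimators, it suffices to show that every estimator of $\omega$ is correct with average probability tending to zero.

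*Step 4: changing one sign.* All bounds below are uniform in $\omega,j,l$. Let $\vartheta_j\in\mathbb H$ be the change in $\theta$ when $\omega_j$ is reversed. Let $\eta_j\in\mathbb H$ consist of the kernel $g_j\otimes a+a\otimes g_j$ and its diagonal.

The norm $\|g_\omega\|_1=O(h^\beta)$ does not depend on $\omega$, and the reversal changes $y$ by $O(h^{\beta+1})$. By (17), the kernel of $\vartheta_j+2\omega_j\eta_j$ is bounded at every $(t,t')$, including the diagonal, by $ch^\beta\{|g_j(t)|+|g_j(t')|+h\}$. As $\|g_1\|\asymp h^{\beta+1/2}$,
$$\|\vartheta_j+2\omega_j\eta_j\|=o(\|g_1\|),\qquad\|\vartheta_j\|_\infty=O(h^\beta).$$

We can write $(\eta_j)_D=\sum_rg_j(t_r)B^{(r)}$, where $B^{(r)}$ is the matrix in (3) formed from $(2a(t_r),a)$ with $t_r$ as the distinguished point. Expand $I(\eta_j,\eta_l)$, computed at $P_\omega$, as a double sum over design points. Pairs of distinct points contribute $O(\|g_1\|_1^2)=O(h\|g_1\|^2)$. By (10), the other terms contribute $\int g_j(t)g_l(t)J_t(2a(t),a)\,dt$. Consequently,
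$$I(\vartheta_j,\vartheta_l)=\{4J\,1(j=l)+o(1)\}\|g_1\|^2. \tag{19}$$

Let $\Sigma$ be a subject's covariance matrix under $P_\omega$, and put $B_j=(\vartheta_j)_D$ and $\Sigma_j=\Sigma+B_j$. The subject's log likelihood ratio for reversing $\omega_j$ is
$$\Lambda_j=\tfrac12W^{c\top}(\Sigma^{-1}-\Sigma_j^{-1})W^c-\tfrac12\log\det(\Sigma^{-1}\Sigma_j).$$
The eigenvalues of both matrices are at least $1/M$. Hence $|\Lambda_j|\le c\|B_j\|_F(\|W^c\|^2+N)$, and under $P_\omega$,
$$E(\Lambda_j\mid D)=-\tfrac12\|B_j\|_\Sigma^2+O(\|B_j\|_F^3),$$
$$\operatorname{cov}(\Lambda_j,\Lambda_l\mid D)=\tfrac12\operatorname{tr}(\Sigma_j^{-1}B_j\Sigma_l^{-1}B_l)=\langle B_j,B_l\rangle_\Sigma+O(\|B_j\|_F^3+\|B_l\|_F^3).$$
Now use $\|B_j\|_F\le cNh^\beta$, (9) and (19). They give
$$E\Lambda_j=-\{2J+o(1)\}\|g_1\|^2,\qquad\operatorname{cov}(\Lambda_j,\Lambda_l)=\{4J\,1(j=l)+o(1)\}\|g_1\|^2, \tag{20}$$
together with $E|\Lambda_j|^{2+r}\le ch^{r\beta}\|g_1\|^2$ for $r=1,2$, and $E\max_j\Lambda_j^4\le ch^{4\beta}$.

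*Step 5: some reversal increases the likelihood.* We use Proposition 2.1 of Chernozhukov, Chetverikov and Kato (2017). Suppose i.i.d. centered vectors $\xi_i\in\mathbb R^m$ have coordinate variances bounded away from zero and satisfy, for some $b_n\ge1$, $E|\xi_{ij}|^{2+r}\le b_n^r$ for $r=1,2$ and $E\max_j\xi_{ij}^4\le2b_n^4$. Then the probabilities of rectangles for $n^{-1/2}\sum_i\xi_i$ differ from those for a Gaussian vector with the same covariance by
$$O\big[\{b_n^2\log^7(mn)/n\}^{1/6}+\{b_n^2\log^3(mn)/n^{1/2}\}^{1/3}\big].$$
For $\xi_{ij}=(\Lambda_{ij}-E\Lambda_{ij})/\|g_1\|$, where $i$ indexes subjects, the conditions hold with $b_n^2=c/h=O(n^{1/3})$. The error thus tends to zero.

By (20) the correlations of the Gaussian vector tend to zero uniformly. Slepian's inequality, applied with an equicorrelated vector, shows that its maximum is at least $\{1-o_p(1)\}2(2J\log m)^{1/2}$. Put $x^2=nJ\|g_1\|^2$. With $P_\omega$-probability tending to one,
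$$\max_j\sum_i\Lambda_{ij}\ge\{1-o(1)\}\,2x(2\log m)^{1/2}-\{1+o(1)\}\,2x^2 .$$
By (4), $x^2=Jv(s)(Q'/Q)^2x_n$ and $2\log m\sim x_n$. So (18) makes the right side positive for large $n$.

Let $p_\omega$ be the likelihood of the whole sample. For any estimator $\hat\omega$ we conclude that
$$2^{-m}\sum_\omega P_\omega(\hat\omega=\omega)\le2^{-m}\int\max_\omega p_\omega\le2^{-m}\sum_\omega P_\omega\big(p_\omega=\max_{\omega'}p_{\omega'}\big)\to0 .\qquad∎$$

**Proof of the Proposition.** Here $\sigma=1$. Let $t_1,t_2\in\mathcal T_X$ and $t_3,t_4\in\mathcal T_Y$, and put
$$F_X=\tfrac12\{\phi(t_1)-\phi(t_2)\}(W_1-W_2),\qquad F_Y=\tfrac12\{\psi(t_3)-\psi(t_4)\}(W_3-W_4).$$
Neither involves the intercepts. The difference $\phi(t_1)-\phi(t_2)$ has second moment $2$ and fourth moment $9$, so $E\operatorname{var}(F_X\mid D)=E\operatorname{var}(F_Y\mid D)=13/4$.

Write $F_XF_Y=\frac12W^\top BW$. Since $\int\phi=\int\psi=0$, we have $\frac12E\operatorname{tr}(B\eta_D)=\langle\phi,H\psi\rangle$ for all $\eta=(H,d)$. The Cauchy–Schwarz inequality bounds the square of the left side by $I(\eta,\eta)\,E\operatorname{var}(F_XF_Y\mid D)$. The variance of a product of centered Gaussian variables is at most twice the product of their variances. Hence $V(G_\sigma)\le2(13/4)^2<22$.

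Apply the same argument to $(W_1-W_2)F_Y$ with $t_1=s$ fixed, and to the matrix in (3). Here $\lambda(s)=2$ and $E\operatorname{var}(W_1-W_2\mid D)=\phi(s)^2+3\le5$, so $v(s)\le65/4$. The case $s\in\mathcal T_Y$ is symmetric.

Finally, $S_g^0$ is the conditionally centered product of $\{g(t_1)W_1+g(t_2)W_2\}/2$ and $\{\psi(t_3)W_3+\psi(t_4)W_4\}/2$. Its conditional variance is at least the product of their conditional variances. These are independent, with expectations at least $\gamma^2\|g\|^2/2$ and $\gamma^2/2$. ∎

## References

Browne, M. W. (1974) Generalized least squares estimators in the analysis of covariance structures. *South African Statistical Journal*, **8**, 1–24.

Cai, L., Li, W. and Hu, Q. (2026) Inference theory for functional covariance structure across sampling regimes. arXiv:2611.41049.

Chang, X. and Hu, Q. (2026) Manifold-valued functional data analysis: estimation and minimax rates. arXiv:2612.00697.

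Chernozhukov, V., Chetverikov, D. and Kato, K. (2017) Central limit theorems and bootstrap in high dimensions. *The Annals of Probability*, **45**, 2309–2352.

Donoho, D. L. (1994) Asymptotic minimax risk for sup-norm loss: solution via optimal recovery. *Probability Theory and Related Fields*, **99**, 145–170.

Dümbgen, L. and Spokoiny, V. G. (2001) Multiscale testing of qualitative hypotheses. *The Annals of Statistics*, **29**, 124–152.

Gaïffas, S. (2007) Sharp estimation in sup norm with random design. *Statistics and Probability Letters*, **77**, 782–794.

Hall, P., Müller, H.-G. and Wang, J.-L. (2006) Properties of principal component methods for functional and longitudinal data analysis. *The Annals of Statistics*, **34**, 1493–1517.

Holzmann, H. and Wilk, K. (2026) Transferring supremum-norm rates and weak convergence of covariance kernel estimators to functional principal components. arXiv:2607.01931.

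Koltchinskii, V., Löffler, M. and Nickl, R. (2020) Efficient estimation of linear functionals of principal components. *The Annals of Statistics*, **48**, 464–490.

Korostelev, A. P. (1993) An asymptotically minimax regression estimator in the uniform norm up to exact constant. *Theory of Probability and Its Applications*, **38**, 737–743.

Leonov, S. L. (1997) On the solution of an optimal recovery problem and its applications in nonparametric regression. *Mathematical Methods of Statistics*, **6**, 476–490.

Li, Y. and Hsing, T. (2010) Uniform convergence rates for nonparametric regression and principal component analysis in functional/longitudinal data. *The Annals of Statistics*, **38**, 3321–3351.

Tropp, J. A. (2012) User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, **12**, 389–434.

van der Vaart, A. W. (1998) *Asymptotic Statistics*. Cambridge: Cambridge University Press.

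Xiao, L., Li, C., Checkley, W. and Crainiceanu, C. (2018) Fast covariance estimation for sparse functional data. *Statistics and Computing*, **28**, 511–522.

Yan, S. and Yao, F. (2026) Functional principal component analysis: minimax optimality from sparse to dense designs and beyond. arXiv:2611.24228.

Yang, W., Müller, H.-G. and Stadtmüller, U. (2011) Functional singular component analysis. *Journal of the Royal Statistical Society: Series B*, **73**, 303–324.

Zhou, H., Wei, D. and Yao, F. (2025) Theory of functional principal component analysis for discretely observed data. *The Annals of Statistics*, **53**.
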